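# Quantum Hash-Forward: Capacities of a Quantum Channel With a Rate-Limited Relay in the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay observes the environment of a quantum channel and sends the receiver $R_0$ bits and $Q_0$ qubits per channel use. Ilin and Pereg solved this problem for three qubit Pauli noise models, with a classical link and a relay that sees the error. We treat arbitrary finite-dimensional channels. When the relay holds the whole environment, we give a single-letter formula for the entanglement-assisted classical capacity, and a regularized formula for the quantum capacity that is single-letter for degradable channels. Both satisfy an exponential strong converse. For a relay with a partial observation we give upper bounds. They are attained when an optimal input is deterministic, in a quantum version of the sense of Cover and Kim. The formulas of Ilin and Pereg are special cases.

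## I. Introduction

Information that a quantum channel loses is deposited in its environment. A party with access to the environment can therefore help the receiver undo the noise. If this party has only a rate-limited link to the receiver, the three terminals form a primitive relay channel.

Classically, Cover and Kim [2] found the capacity of primitive relay channels in which the relay's observation is a function of the channel input and the receiver's output. One of their optimal schemes simply forwards a hash of the observation. Quantum primitive relay channels were introduced by Pereg, Deppe and Boche [3], and further quantum relaying strategies were developed in [4], [5].

A helper who measures the environment was first studied by Gregoratti and Werner [6]. For an unlimited classical link, Smolin, Verstraete and Winter [7] showed that the quantum capacity of a channel $\mathcal M$ becomes $\max_\rho\min\{H(\rho),H(\mathcal M(\rho))\}$.

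Recently, Ilin and Pereg [1] obtained exact results for a classical link of finite rate $R_0$, when the relay sees the Pauli error on a qubit. For dephasing, the quantum capacity is $\min\{1,1-h_2(q_{\mathsf Z})+R_0\}$. For independent bit and phase flips and for depolarizing noise, the entanglement-assisted capacity is $\min\{2,2-H(P)+R_0\}$, where $P$ is the error. They asked for extensions to non-Pauli noise and to a relay with quantum side information.

This paper gives both extensions, and lets the link carry qubits as well as bits. We consider two models.

In the first, the relay holds the whole environment of an arbitrary channel. We determine both capacities at all link rates and prove exponential strong converses (Theorem 1). The entanglement-assisted formula is always single-letter. The quantum formula is regularized in general.

In the second, the relay holds any classical and quantum part of the environment. We prove upper bounds and a sufficient condition for them to be tight (Theorem 3). This covers the results of [1], and also non-Pauli noise with a classical relay, such as amplitude damping with a photon counter.

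The coding scheme is a quantum form of hash-forward [2]. Its analysis uses the random-unitary method of state merging [8], [9] and of quantum-to-classical extractors [10]. Without a relay, exponential strong converses are known for the entanglement-assisted capacity [11] and for the quantum capacity [12], [13]; see [14] for degradable channels. Our quantum strong converse adapts the blowing-up argument of Beigi and Tomamichel [12] so that it controls three entropies of one input simultaneously. Our assisted converse uses the postselection technique [15], in the spirit of [16].

Section II states the models and results. Section III proves achievability, Section IV proves the converses, and Section V discusses what remains open.

## II. Main Results

Systems are finite-dimensional, logarithms are binary, $h_2$ is the binary entropy, and $\|\cdot\|$ is the operator or Euclidean norm. We use the notation and standard entropy inequalities of [17].

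A *relay channel* is a channel $\mathcal N_{A\to BKE}$ whose output $K$ is classical. Alice controls $A$, Bob receives $B$, and the relay receives $KE$. The marginal $\mathcal M_{A\to B}$ is the *direct channel*. After $n$ uses, the relay applies a channel $\Lambda_{K^nE^n\to YW}$ and hands $YW$ to Bob. Here $Y$ is classical, $|Y|\le 2^{nR_0}$ and $|W|\le 2^{nQ_0}$. The relay shares no prior correlation with Alice or Bob.

- In a *quantum code*, Alice prepares a state on $MA^n$, and Bob decodes $B^nYW$ into $\widehat M$. Performance is the fidelity $F=\langle\Phi|\rho_{M\widehat M}|\Phi\rangle$ with the maximally entangled state. The capacity is $C_{\rm Q}$. Our achievable rates also hold for transmitting quantum states.
- In an *entanglement-assisted code*, Alice and Bob share an arbitrary state, and Alice sends a uniform classical message $M$. Performance is the success probability. The capacity is $C_{\rm EA}$.

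In both cases the rate is $\frac1n\log|M|$. We say that the *exponential strong converse holds at $C$* if for every $r>C$ there is $\alpha>0$ such that all sufficiently long codes of rate at least $r$ have performance at most $2^{-\alpha n}$.

### A. A Relay That Holds the Environment

Let $V_{A\to BE}$ be a Stinespring isometry of an arbitrary channel $\mathcal M$. The *environment relay* is $\mathcal N(\rho)=V\rho V^\dagger$, with $K$ trivial. Write $I_c(\rho)=H(B)-H(E)$ and $I(\rho)=H(\rho)+I_c(\rho)$, and define

$$
G(\rho)=\min\big\{H(\rho),\ \ H(\mathcal M(\rho))+Q_0,\ \ I_c(\rho)+R_0+2Q_0\big\}. \tag{1}
$$

Let $G_n$ be the same function for $\mathcal M^{\otimes n}$ and link rates $(nR_0,nQ_0)$.

**Theorem 1.** For the environment relay of every channel $\mathcal M$, and all $R_0,Q_0\ge0$,

$$
C_{\rm Q}=\sup_n\frac1n\max_{\rho_{A^n}}G_n(\rho),\qquad\quad
C_{\rm EA}=\max_{\rho_A}\big[H(\rho)+G(\rho)\big]. \tag{2}
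$$

The exponential strong converse holds at both capacities. If $\mathcal M$ is degradable, then $C_{\rm Q}=\max_{\rho_A}G(\rho)$.

At $R_0=Q_0=0$ these are the usual capacity formulas [18], [19]. For $Q_0=0$ and large $R_0$, the first is the formula of [7]. The next corollary removes the regularization in a further regime, and identifies the channels that obey the linear law found in [1].

**Corollary 2.** Consider the environment relay, and let $\rho^*$ maximize $I(\rho)$.

(a) Suppose that $R_0=0$ or that $\mathcal M$ is unital. If $R_0+2Q_0\ge 2H(\rho^*)-I(\rho^*)$, then $C_{\rm Q}=\frac12C_{\rm EA}=\max_\rho G(\rho)$.

(b) Let $Q_0=0$. Then $C_{\rm EA}=\min\{2\log|A|,\ I(\rho^*)+R_0\}$ for all $R_0$ if and only if the maximally mixed input maximizes $I$ and has output entropy at least $\log|A|$.

*Proof.* (a) Put $r=R_0+2Q_0$. The middle term of (1) is redundant. For unital channels it is at least the first term. For $R_0=0$ it is at least the average of the other two, since $H(\rho)\le H(B)+H(E)$. Hence $C_{\rm EA}=\max\min\{2H,\ I+r\}$.

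Some maximizer satisfies $2H\le I+r$. Indeed, if a maximizer $\rho_0$ does not, move along the segment from $\rho_0$ to $\rho^*$ until $2H=I+r$. By concavity, $I$ stays at least $I(\rho_0)$, so this point is also a maximizer. At such a maximizer $G=H=\frac12C_{\rm EA}$. Thus $\frac12C_{\rm EA}\le\max G\le C_{\rm Q}$, and $C_{\rm Q}\le\frac12C_{\rm EA}$ by superdense coding.

(b) By (2), the stated minimum is always an upper bound, and under the two conditions the maximally mixed input attains it. Conversely, take $R_0=2\log|A|-I(\rho^*)$. Then some $\rho$ has $H(\rho)+G(\rho)=2\log|A|$. This $\rho$ must be maximally mixed, and the last two terms of (1) give the two conditions. ∎

If the maximally mixed input does not maximize $I$, the threshold in (a) is strictly below the value $2\log|A|-I(\mathbb 1/|A|)$ needed for noiseless transmission. For a pure qubit link, (a) therefore gives the quantum capacity of every such channel on a nontrivial interval of link rates.

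### B. A Relay With a Partial Observation

Now let $\mathcal N$ be any relay channel. For an input $\rho_A$ with purification $\phi_{RA}$, let $\omega_{RBKE}=\mathcal N(\phi)$ and $e=H(E|K)_\omega$. Define

$$
J(\rho)=\min\Big\{I(R;BKE),\ \ I(R;BK)+e+Q_0,\ \ I(R;B)+R_0+Q_0+\min\{e,Q_0\}\Big\}. \tag{3}
$$

Let $J_n$ be the same function for $\mathcal N^{\otimes n}$ and link rates $(nR_0,nQ_0)$.

We call $\rho$ *deterministic* if some channel $RB\to\bar K\bar E$ maps $\omega$ to

$$
\sum_k p_k\,|k\rangle\langle k|_{\bar K}\otimes|k\rangle\langle k|_K\otimes\theta^k_{\bar EE},\qquad\text{with every }\theta^k\text{ pure}. \tag{4}
$$

That is, the reference and Bob jointly know the relay's classical observation and purify its quantum observation.

**Theorem 3.** For every relay channel and all $R_0,Q_0\ge0$, the following hold.

(a) $C_{\rm Q}\le\sup_n\frac1n\max_{\rho_{A^n}}[J_n(\rho)-H(\rho)]$. If the direct channel is degradable, the right side equals $\max_{\rho_A}[J(\rho)-H(\rho)]$.

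(b) $C_{\rm EA}\le\max_{\rho_A}J(\rho)$, and the exponential strong converse holds at this bound.

(c) If $\rho$ is deterministic, then $C_{\rm Q}\ge J(\rho)-H(\rho)$ and $C_{\rm EA}\ge J(\rho)$.

In particular, each of the single-letter bounds in (a) and (b) is the capacity whenever it has a deterministic maximizer.

For the environment relay, $\omega_{RBE}$ is pure, so every input is deterministic. Moreover, $I(R;BE)=2H(\rho)$ and $I(R;B)+e=H(\rho)+H(B)$, which gives $J=H+G$. Applying (c) also to blocks of $n$ uses, we obtain all of Theorem 1 except the strong converse for $C_{\rm Q}$. That is proved in Subsection IV-B.

### C. Pauli Noise and Amplitude Damping

**Corollary 4.** Let $\mathcal M$ apply a random Pauli (Weyl) error $P$, with any distribution, to a $d$-level system. Let the relay observe only a function $K$ of $P$.

(a) $C_{\rm EA}=2\log d-H(P)+\min\{H(K),\ R_0+Q_0\}$, with an exponential strong converse.

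(b) Suppose that $K=P$ and that the quantum capacity of $\mathcal M$ is $\log d-H(P)$. Then
$$C_{\rm Q}=\min\{\log d,\ \log d-H(P)+R_0+Q_0\}.$$
If $Q_0=0$, the exponential strong converse holds. For the environment relay of the same channel, the formula holds with $2Q_0$ in place of $Q_0$.

*Proof.* Here $e=0$. The functions $I(R;B)$ and $I(R;BK)$ are concave in $\rho$ and invariant under Pauli conjugation. Hence the maximally mixed input maximizes both, with values $2\log d-H(P)$ and $2\log d-H(P|K)$. This input is deterministic, because a Bell measurement on $RB$ reveals $P$. This proves (a) and achievability in (b).

The converse in (b) follows from $J_n-H\le\min\{n\log d,\ I_c+nR_0+nQ_0\}$ and the hypothesis. The same input and the same bound on $I_c$ evaluate (2) for the environment relay. That relay can obtain $P$ by a measurement, so its strong converse applies to the present model when $Q_0=0$. ∎

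Taking $d=2$, $K=P$ and $Q_0=0$ recovers the three formulas of [1], now with strong converses. The hypothesis of (b) holds for dephasing [17]. By [20, Th. 1], it also holds for the qubit depolarizing channel $(1-q)\rho+q\mathbb 1/2$ with $q\le0.0592$.

The last claim of (b) shows that, for codes as defined here, a qubit on the relay link can be worth two qubits of capacity. The cutset bound in [3, Th. 5] is stated with coefficient one, and so does not apply to these codes.

**Example.** Consider amplitude damping with Kraus operators $N_0=\mathrm{diag}(1,\sqrt{1-\gamma})$ and $N_1=\sqrt\gamma\,|0\rangle\langle1|$, where $0<\gamma<1$. Let the relay count lost photons, so that $K$ is the Kraus index, and let $Q_0=0$.

By concavity and $\mathsf Z$-covariance, $J$ has a maximizer $\rho=\mathrm{diag}(1-x,x)$. The same holds for $J-H$ in the degradable range $\gamma\le\frac12$. These inputs are deterministic, since $N_0|\phi\rangle$ and $N_1|\phi\rangle$ are orthogonal. Put

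$$
u(x)=\min\Big\{(1-\gamma x)\,h_2\Big(\frac{1-x}{1-\gamma x}\Big),\ \ h_2((1-\gamma)x)-h_2(\gamma x)+R_0\Big\}.
$$

Then $C_{\rm EA}=\max_x[h_2(x)+u(x)]$, and $C_{\rm Q}=\max_x u(x)$ for $\gamma\le\frac12$. For large $R_0$ the latter is the capacity of the detected-jump channel [21].

For the environment relay, the first term of $u$ is replaced by $\min\{h_2(x),h_2((1-\gamma)x)\}$. Even then $C_{\rm EA}<2$ for all $R_0$, although Bob and the relay jointly hold a perfect copy of the input.

## III. Achievability Proof

We first record a fact used here and in Section IV. Fix $\delta>0$. For a subsystem $S$ of a state $\omega$, let $\Pi_S$ project onto the eigenspaces of $\omega_S^{\otimes n}$ with eigenvalues in $[2^{-n(H(S)+\delta)},\,2^{-n(H(S)-\delta)}]$. If $\Gamma$ is a product of at most five such projectors, then

$$
\|\omega^{\otimes n}-\Gamma\omega^{\otimes n}\Gamma^\dagger\|_1\le\varepsilon_n, \tag{5}
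$$

where $\varepsilon_n$ decays exponentially and depends only on $\delta$ and the dimensions.

Indeed, an eigenvalue $\lambda$ of $\omega_S$, drawn with probability $\lambda$, satisfies $\mathbb E\,\lambda^{-1/2}\le\sqrt{|S|}$. Hence the Chernoff bound for $\Pi_S$ is uniform in $\omega$. By telescoping, $\|(\mathbb 1-\Gamma)\sqrt{\omega^{\otimes n}}\|_2$ is at most the sum of the corresponding norms for the factors, and (5) follows.

The coding theorem rests on the following proposition.

**Proposition 5.** Let $\rho$ be deterministic and $\delta>0$. There are relay maps $\Lambda$ within the link constraints such that $\Lambda(\omega^{\otimes n})$ satisfies
$$I(R^n;B^nYW)\ge n\,(J(\rho)-3\delta)-o(n).$$

To deduce Theorem 3(c), regard $\Lambda\circ\mathcal N^{\otimes n}$ as a point-to-point channel and use it repeatedly. Its mutual information is achievable with entanglement assistance [18]. Its coherent information $I(R^n;B^nYW)-nH(\rho)$ is achievable without assistance [19]. Divide by $n$, and let $n\to\infty$ and $\delta\to0$.

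We now prove the proposition.

### A. Relay Encoding

We may assume $Q_0\le e$. Otherwise, use the excess qubits to carry bits, which replaces the link rates by $(R_0+Q_0-e,\ e)$ at a rounding cost of $O(1)$ bits. The first and third terms of (3) do not change. The second becomes $I(R;BK)+2e\ge I(R;BKE)$. So $J$ is unchanged.

We have $I(R;K|B)\le H(K|B)$ and $I(R;KE|B)\le H(KE|B)+e$. It therefore suffices to achieve

$$
I(R^n;YW|B^n)\ge n\min\{R_0+2Q_0,\ H(K|B)+e+Q_0,\ H(KE|B)+e\}-3n\delta-o(n). \tag{6}
$$

Take $\log|Y|=nR_0-O(1)$, and set

$$
w=|W|=2^{\lfloor n(Q_0-\delta)_+\rfloor},\qquad D=2^{\lfloor n(e-\delta)_+\rfloor}.
$$

Since $w$ divides $D$, we can write $\mathbb C^D=X\otimes W$.

*Blocks.* For each $k^n$, the conditional state of $E^n$ has at most $(n+1)^{|K||E|}$ distinct eigenvalues. Split each eigenspace into orthogonal *full* blocks of dimension $D$ and at most one *short* block of smaller dimension.

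Short blocks have total probability $o(1)$. This is trivial if $D=1$. Otherwise, by the law of large numbers, the conditional eigenvalue is at most $2^{-n(e-\delta/2)}$ with probability $1-o(1)$. Short blocks with such eigenvalues have probability at most $(n+1)^{|K||E|}D\,2^{-n(e-\delta/2)}=o(1)$.

*Encoding.* The relay proceeds as follows.

1. It measures which block $E^n$ lies in. Let $L$ consist of $K^n$ and the block.
2. It embeds the block isometrically in $\mathbb C^D$ and applies a unitary $U_L$.
3. It measures $X$, and sends $W$ together with the hash value $Y=f(L,X)$.

The unitaries and the function $f$ are chosen below.

### B. The Entropy Given the Reference

For every choice of $(U_l)$ and $f$,

$$
H(YW|R^nB^n)\le-\log w+o(n). \tag{7}
$$

By data processing, it suffices to prove this after processing $R^nB^n$. Apply the channel in (4) to each copy. Given $k^n$, the state of $\bar E^nE^n$ is pure and has a Schmidt basis adapted to the blocks. Measuring the matching blocks of $\bar E^n$ thus reveals $L$.

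For a full block, the remaining state is maximally entangled of rank $D$. Apply the complex conjugate of $U_L$ on the barred side and measure the partner of $X$. This reveals $X$, hence $Y$, and leaves a system maximally entangled with $W$. So full blocks contribute conditional entropy $-\log w$. Short blocks contribute at most $\log(|Y|w)=O(n)$, with probability $o(1)$. This proves (7).

### C. The Entropy Given Bob's Output

Let $\tilde\omega=\Gamma\omega_{BKE}^{\otimes n}\Gamma^\dagger$ with $\Gamma=\Pi_B\Pi_{BK}\Pi_{BKE}$. This operator is classical on $K^n$ and has trace at most one. Removing the projectors from the inside out gives

$$
\|\tilde\omega_{S^n}\|\le2^{-n(H(S)-\delta)},\qquad S\in\{B,\ BK,\ BKE\}. \tag{8}
$$

Run the relay on $\tilde\omega$. Let $a_l$ be the unnormalized operator on $B^n\otimes\mathbb C^D$ for outcome $l$, before $U_l$ is applied, and let $b_l$ be its marginal on $B^n$. Then

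$$
\sum_lb_l=\tilde\omega_{B^n},\qquad \|b_l\|\le\|\tilde\omega_{B^nK^n}\|,\qquad\|a_l\|\le\|\tilde\omega\|. \tag{9}
$$

Put $\tau_{l,x}=\langle x|U_la_lU_l^\dagger|x\rangle$ and $\tau_l=\sum_x\tau_{l,x}$. The output is $\tau=\sum_{l,x}|f(l,x)\rangle\langle f(l,x)|\otimes\tau_{l,x}$.

Choose the $U_l$ from the Haar measure and the values of $f$ uniformly, all independently. Averaging over $f$ gives

$$
\mathbb E\operatorname{Tr}\tau^2\le\sum_{l,x}\mathbb E\operatorname{Tr}\tau_{l,x}^2+\frac1{|Y|}\,\mathbb E\operatorname{Tr}\Big(\sum_l\tau_l\Big)^2. \tag{10}
$$

Let $\mathsf F$ denote the swap. For $D>1$, the $U\otimes U$ twirl of an operator $\Omega$ is $\alpha\mathbb 1+\beta\mathsf F$, where

$$
\alpha=\frac{D\operatorname{Tr}\Omega-\operatorname{Tr}\Omega\mathsf F}{D(D^2-1)},\qquad
\beta=\frac{D\operatorname{Tr}\Omega\mathsf F-\operatorname{Tr}\Omega}{D(D^2-1)}.
$$

For $\Omega=\sum_x|xx\rangle\langle xx|\otimes\mathsf F_W$, we have $\operatorname{Tr}\Omega=D$ and $\operatorname{Tr}\Omega\mathsf F=Dw$, so $\alpha\le1/D$ and $\beta\le w/D$. For $\Omega=\mathbb 1\otimes\mathsf F_W$, the two traces are $D^2/w$ and $Dw$, so $\alpha\le1/w$ and $\beta\le w/D$. Hence

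$$
\sum_x\mathbb E\operatorname{Tr}\tau_{l,x}^2\le\frac{\operatorname{Tr}b_l^2}{D}+\frac wD\operatorname{Tr}a_l^2,\qquad
\mathbb E\operatorname{Tr}\tau_l^2\le\frac{\operatorname{Tr}b_l^2}{w}+\frac wD\operatorname{Tr}a_l^2.
$$

Both bounds are trivial for $D=1$. For $l\ne l'$, independence gives $\mathbb E\operatorname{Tr}\tau_l\tau_{l'}=\frac1w\operatorname{Tr}b_lb_{l'}$. Substituting in (10) and using (8) and (9),

$$
\mathbb E\operatorname{Tr}\tau^2\le2^{n\delta}\Big[\frac{2^{-nH(B)}}{|Y|w}+\frac{2^{-nH(BK)}}{D}+\frac{2w}{D}\,2^{-nH(BKE)}\Big].
$$

Fix a choice of $(U_l)$ and $f$ that meets this bound. By (5), $\operatorname{Tr}\tau\to1$, and $\tau/\operatorname{Tr}\tau$ is $o(1)$-close to the true state of $B^nYW$. Using $H(\sigma)\ge-\log\operatorname{Tr}\sigma^2$ and Fannes' inequality, we get

$$
H(YW|B^n)\ge n\min\{R_0+Q_0,\ H(K|B)+e,\ H(KE|B)+e-Q_0\}-2n\delta-o(n).
$$

Subtracting (7) yields (6). This proves Proposition 5. ∎

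## IV. Converse Proof

We will twice use the standard operator inequality

$$
O_{CW}\le|W|\;O_C\otimes\mathbb 1_W\qquad\text{for }O_{CW}\ge0, \tag{11}
$$

which follows by keeping one term of the Pauli twirl on $W$.

### A. Sending Quantum Information

We prove Theorem 3(a). The main step is that, for every input $\rho_{A^n}$ purified by $R$ and every relay map,

$$
I(R;B^nYW)\le J_n(\rho). \tag{12}
$$

Drop the superscripts $n$ and keep a copy of $K$. The first term of (3) is a bound by data processing.

For each value of $K$, let $\bar E$ purify the conditional state of $E$. Then $RB$ can be generated from $\bar EK$. Since $Y$ and $K$ are classical, $-H(\bar E|YWK)\le\log|W|$. Therefore

$$
I(R;YW|BK)\le I(\bar E;YW|K)\le H(E|K)+\log|W|,
$$

which gives the second term. For the third, write

$$
I(R;YW|B)\le\log(|Y||W|)-H(YW|\bar EK).
$$

The quantity $-H(YW|\bar EK)$ is at most $H(\bar E|K)=H(E|K)$. It is also at most $\log|W|$, because $Y$ is classical. This proves (12).

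Consider quantum codes with $F\to1$. As $F$ is linear in the state of $MA^n$, we may take that state to be pure. Entropy continuity, data processing and (12) give

$$
(1-o(1))\log|M|-O(1)\le I(M\rangle B^nYW)\le J_n(\rho)-H(\rho),
$$

which is the regularized bound.

Suppose now that $A\to B$ is degradable. Then so are $A\to BK$ and $A\to BKE$, because their outputs contain $B$ and their environments are marginals of the environment of $B$. The coherent information of a degradable channel is subadditive and concave in the input [17], and the same is true of $H(E|K)$. The function $J-H$ is nondecreasing in these four quantities. Hence $J_n(\rho)-H(\rho)\le n[J(\bar\rho)-H(\bar\rho)]$, where $\bar\rho$ is the average of the $n$ marginals of $\rho$. ∎

### B. Strong Converse for Quantum Information

Consider the environment relay, and let $\Pi=(VV^\dagger)^{\otimes n}$. We use the following result.

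**Lemma 6** (Beigi and Tomamichel [12, Lemma 3]). There is a universal $c>0$ with the following property. For every integer $3\le t\le n/2$, there is an operator $\widetilde\Pi=\sum_jO_j\otimes O'_j$, with $O_j$ acting on $B^n$ and $O'_j$ on $E^n$, such that

$$
\Pi\widetilde\Pi=\Pi,\qquad\|\widetilde\Pi-\Pi\|\le2^{-ct^2/n},\qquad\sum_j\|O_j\|\,\|O_j'\|\le(2|B|^2)^t\,2^{nh_2(t/n)}.
$$

*Three norms.* For a vector $v$ on $MB^nE^n$, define:

- $\nu_1(v)=\max|\langle a\otimes b|v\rangle|$, over unit vectors $a$ on $M$ and $b$ on $B^nE^n$;
- $\nu_2(v)=\max|\langle a\otimes b|v\rangle|$, over unit vectors $a$ on $B^n$ and $b$ on $ME^n$;
- $\nu_3(v)=\max\|\sqrt Z\,v\|$, over $Z_{ME^n}\ge0$ with $\operatorname{Tr}_MZ\le\mathbb 1$.

A product of contractions on $B^n$ and $E^n$ increases none of these norms. For $\nu_1$ and $\nu_2$, absorb the contractions into $a$ and $b$. For $\nu_3$, the contraction on $B^n$ commutes with $Z$, and the one on $E^n$ can be absorbed into $Z$.

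For a unit vector, the numbers $-2\log\nu_i$ are the min-entropies $H_{\min}(M)$, $H_{\min}(B^n)$ and $H_{\min}(M|E^n)$, the last by semidefinite duality [22]. They are therefore lower bounds on $H(M)$, $H(B^n)$ and $H(M|E^n)$, respectively.

*The decoding test.* Take a code with $m=|M|$ and a pure input, and let $\Psi$ be the output vector on $MB^nE^n$. Let $\Lambda_y:E^n\to W$ be the branch of the relay map with outcome $y$, and let $\mathcal D_y$ be Bob's decoder given $y$. Put

$$
\Theta_y=\mathcal D_y^\dagger(\Phi),\qquad\Theta=\sum_y\Lambda_y^\dagger(\Theta_y).
$$

Then $0\le\Theta\le\mathbb 1$, $F=\langle\Psi|\Theta|\Psi\rangle$ and $\operatorname{Tr}_M\Theta_y=\mathbb 1_{B^nW}/m$. We claim that

$$
\nu_1(\Theta\Psi)^2\le\frac1m,\qquad\nu_2(\Theta\Psi)^2\le\frac{|W|}m,\qquad\nu_3(\Theta\Psi)^2\le\frac{|Y||W|^2}m. \tag{13}
$$

By the Cauchy–Schwarz inequality, $|\langle a\otimes b|\Theta|\Psi\rangle|^2\le\langle a\otimes b|\Theta|a\otimes b\rangle$. The first bound now follows from $\operatorname{Tr}_M\Theta=\mathbb 1/m$.

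For the second, $\langle a\otimes b|\Theta|a\otimes b\rangle$ is the fidelity obtained by running the relay and the decoder on a state in which $B^n$ is in a product with $ME^n$. The result is a mixture of vectors of Schmidt rank at most $|W|$. Its fidelity with $\Phi$ is thus at most $|W|/m$.

For the third, (11) gives $\Theta\le\Theta'\otimes\mathbb 1_{E^n}$, where $\Theta'=|W|\sum_y\operatorname{Tr}_W\Theta_y$. This operator satisfies $\operatorname{Tr}_M\Theta'=\frac{|Y||W|^2}{m}\mathbb 1$. Since $\Theta^2\le\Theta$, we have $\|\sqrt Z\,\Theta\Psi\|\le\|\sqrt{\Theta'}\sqrt Z\|$. For a basis $\{|i\rangle\}$ of $M$, define

$$
s_i=\sqrt{\Theta'}\,|i\rangle:\ B^n\to MB^n,\qquad z_i=\langle i|\sqrt Z:\ ME^n\to E^n.
$$

Then $\sqrt{\Theta'}\sqrt Z=\sum_is_i\otimes z_i=\sum_i(\mathbb 1\otimes z_i)(s_i\otimes\mathbb 1)$. The operator Cauchy–Schwarz inequality gives

$$
\|\sqrt{\Theta'}\sqrt Z\|^2\le\Big\|\sum_iz_iz_i^\dagger\Big\|\,\Big\|\sum_is_i^\dagger s_i\Big\|=\|\operatorname{Tr}_MZ\|\,\|\operatorname{Tr}_M\Theta'\|.
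$$

This proves (13).

*A new channel input.* Fix $0<\vartheta<\frac12$. Apply Lemma 6 with $t=\lfloor\vartheta n\rfloor$, and set

$$
\alpha=\min\{\vartheta,\ c\vartheta^2/2\},\qquad\beta=\vartheta+h_2(\vartheta)+\vartheta\log(2|B|^2).
$$

Suppose $F\ge2^{-\alpha n}$. Let $u=\Pi\Theta\Psi$ and $v=\widetilde\Pi\Theta\Psi$. Since $\Pi v=u$ and $\Pi\Psi=\Psi$, we have $\|v\|\ge\|u\|\ge F$. Also $\|v-u\|\le2^{-ct^2/n}$. Hence the normalized vectors $\hat u$ and $\hat v$ are exponentially close. By the triangle inequality,

$$
\nu_i(\hat v)\le2^{n\beta}\,\nu_i(\Theta\Psi),\qquad i=1,2,3. \tag{14}
$$

The vector $\hat u$ lies in the range of $V^{\otimes n}$, so it is the channel output for a purification of some input $\rho_{A^n}$. Its three entropies $H(M)$, $H(B^n)$, $H(M|E^n)$ equal $H(\rho)$, $H(\mathcal M^{\otimes n}(\rho))$, $I_c(\rho)$.

For pure states, these entropies depend only on the marginal on $B^nE^n$. By Fannes' inequality they differ between $\hat u$ and $\hat v$ by $o(n)$, uniformly in $m$. Therefore (13) and (14) imply

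$$
\log m\le G_n(\rho)+2n\beta+o(n)\le n(C_{\rm Q}+2\beta)+o(n).
$$

Given $r>C_{\rm Q}$, choose $\vartheta$ with $2\beta<r-C_{\rm Q}$. Every sufficiently long code of rate at least $r$ then has $F<2^{-\alpha n}$. ∎

### C. Entanglement-Assisted Communication

We prove Theorem 3(b) for a general relay channel. The first step is an operator version of (12).

**Lemma 7.** Let $\eta_{CBKE}=\sum_k|k\rangle\langle k|\otimes\eta^k\ge0$, where the $E$-marginal of each $\eta^k$ has rank at most $D$. Let $S\in\{BKE,\ BK,\ B\}$, and suppose that $\eta_{CS}\le\mu_C\otimes\sigma_S$, with $\mu,\sigma\ge0$ and $\operatorname{Tr}\sigma\le1$. Then for every relay map $\Lambda_{KE\to YW}$ there is $\sigma'_{BYW}\ge0$ with $\operatorname{Tr}\sigma'\le1$ such that $\Lambda(\eta)\le\kappa_S\,\mu\otimes\sigma'$, where

$$
\kappa_{BKE}=1,\qquad\kappa_{BK}=D|W|,\qquad\kappa_B=|Y||W|\min\{D,|W|\}.
$$

*Proof.* For $S=BKE$, apply $\Lambda$ to the hypothesis.

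Otherwise, consider the branch of $\Lambda$ with input $k$ and outcome $y$, restricted to the support of $\eta^k_E$. Let $\chi_{k,y}$ be its unnormalized Choi matrix, and let $c_{k,y}=\|\chi_{k,y}\|$. Then $\sum_yc_{k,y}\le\sum_y\operatorname{Tr}\chi_{k,y}\le D$. Also $c_{k,y}\le|W|$ by (11), since $\operatorname{Tr}_W\chi_{k,y}\le\mathbb 1$.

Subtracting this branch from the map $c_{k,y}\operatorname{Tr}(\cdot)\mathbb 1_W$ leaves a completely positive map. Hence

$$
\Lambda(\eta)\le\sum_{k,y}c_{k,y}\ \eta^k_{CB}\otimes|y\rangle\langle y|\otimes\mathbb 1_W.
$$

For $S=BK$, insert $\eta^k_{CB}\le\mu\otimes\langle k|\sigma|k\rangle$ and use $\sum_yc_{k,y}\le D$. For $S=B$, use $c_{k,y}\le\min\{D,|W|\}$ and sum over $k$. ∎

Fix an assisted code. Let $\gamma_{MTA^n}$ be the state after encoding, where $T$ is Bob's share of the entanglement. Let $\Delta=\sum_m|m\rangle\langle m|\otimes\Delta_m$, where $\{\Delta_m\}$ is his measurement on $TB^nYW$. The message is uniform and independent of $T$, so

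$$
\operatorname{Tr}\big[\Delta\,(\gamma_{MT}\otimes\sigma')\big]\le\frac1{|M|}\qquad\text{whenever }\sigma'\ge0,\ \operatorname{Tr}\sigma'\le1. \tag{15}
$$

*Reduction to product inputs.* Let $R\cong A$. Let $\zeta$ be the maximally mixed state on the symmetric subspace of $(RA)^{\otimes n}$, whose dimension is $g\le(n+1)^{|A|^2}$. This state is the Haar average of $\phi^{\otimes n}$ over pure states $\phi_{RA}$. By Carathéodory's theorem,

$$\zeta=\sum_{j=1}^{g^2}p_j\,\phi_j^{\otimes n}$$

for some probabilities $p_j$ and pure states $\phi_j$.

The canonical purification $(\mathbb 1\otimes\sqrt\sigma)\sum_i|ii\rangle$ of a permutation-invariant state $\sigma_{A^n}$ lies in the symmetric subspace, so its density operator is at most $g\zeta$. This has two consequences.

- The permutation average $\bar\gamma$ of $\gamma_{A^n}$ satisfies $\bar\gamma\le g\,\zeta_{A^n}$.
- The canonical purification $\xi$ of $\zeta_{A^n}$ satisfies $\xi\le g\zeta$. Also $\xi_{R^n}=\zeta_{R^n}$, because $\zeta$ is real and symmetric under exchanging $R$ and $A$.

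The operator $(\zeta_{A^n}^{-1/2}\bar\gamma^{1/2})^{\mathsf T}$, acting on $R^n$, has norm at most $\sqrt g$ and maps $\xi$ to a purification of $\bar\gamma$. Every extension of $\bar\gamma$ is obtained from that purification by a channel on $R^n$. Apply this to the extension $\frac1{n!}\sum_\pi|\pi\rangle\langle\pi|\otimes U_\pi\gamma U_\pi^\dagger$, where $U_\pi$ permutes the channel uses. We obtain completely positive maps $\mathcal S_\pi:R^n\to MT$ with

$$
\mathcal S_\pi(\xi)=\frac{U_\pi\gamma U_\pi^\dagger}{n!},\qquad\mathcal S_\pi(\zeta_{R^n})=\frac{\gamma_{MT}}{n!},\qquad\sum_\pi\mathcal S_\pi^\dagger(\mathbb 1)\le g\,\mathbb 1. \tag{16}
$$

For operators $\eta$ on $R^nB^nK^nE^n$, define

$$
s(\eta)=\sum_\pi\operatorname{Tr}\Big[\Delta\ \Lambda\big(U_\pi^\dagger\,\mathcal S_\pi(\eta)\,U_\pi\big)\Big].
$$

This is a positive linear functional, and $|s(\eta)|\le g\|\eta\|_1$. Since $\mathcal N^{\otimes n}$ commutes with permutations, the success probability of the code satisfies

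$$
p_{\rm succ}=s\big(\mathcal N^{\otimes n}(\xi)\big)\le g\sum_jp_j\,s(\omega_j^{\otimes n}),\qquad\omega_j=\mathcal N(\phi_j). \tag{17}
$$

*Bounding one term.* Fix $j$ and $\delta>0$, and let $\rho_j$ be the input marginal of $\phi_j$. Choose $S\in\{BKE,BK,B\}$ according to which of the three terms of (3) is smallest at $\rho_j$. With the typical projectors of $\omega_j$, put

$$
\eta_j=\Gamma\omega_j^{\otimes n}\Gamma^\dagger,\qquad\Gamma=\Pi_K\Pi_{KE}\,\Pi_R\Pi_S\,\Pi_{RS}.
$$

This operator is classical on $K^n$. For each $k^n$, the projector $\Pi_K\Pi_{KE}$ has rank at most $D=2^{n(e+2\delta)}$. Indeed, a typical $k^n$ has probability at most $2^{-n(H(K)-\delta)}$, while each retained eigenvalue is at least $2^{-n(H(KE)+\delta)}$.

Before $\Pi_K\Pi_{KE}$ is applied, the marginal on $R^nS^n$ is at most

$$
2^{-n(H(RS)-\delta)}\,\Pi_R\otimes\Pi_S\ \le\ 2^{n(I(R;S)+3\delta)}\,\omega_{j,R}^{\otimes n}\otimes\omega_{j,S}^{\otimes n}.
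$$

For $S=B$ or $S=BK$, applying $\Pi_K\Pi_{KE}$ only decreases this marginal. For $S=BKE$, it only replaces the last tensor factor of the bound by a subnormalized state.

Next, $p_j\,\omega_{j,R}^{\otimes n}\le\zeta_{R^n}$. By (16), the operator $p_jU_\pi^\dagger\mathcal S_\pi(\eta_j)U_\pi$ therefore satisfies the hypotheses of Lemma 7 with $C=MT$ and

$$\mu=2^{n(I(R;S)+3\delta)}\,\frac{\gamma_{MT}}{n!}.$$

By the choice of $S$, we have $\kappa_S\,2^{n(I(R;S)+3\delta)}\le2^{n(J(\rho_j)+5\delta)}$. Using (15) and summing over $\pi$,

$$
p_j\,s(\eta_j)\le\frac{2^{n(J(\rho_j)+5\delta)}}{|M|}.
$$

Finally, (5) gives $s(\omega_j^{\otimes n})\le s(\eta_j)+g\varepsilon_n$. Substituting in (17),

$$
p_{\rm succ}\le g^2\varepsilon_n+g^3\,\frac{2^{n(\max_\rho J(\rho)+5\delta)}}{|M|}.
$$

The number $g$ is polynomial in $n$. At any rate above $\max J$, both terms decay exponentially once $\delta$ is small enough. This completes the proofs of Theorems 3 and 1. ∎

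## V. Summary and Discussion

For a relay that holds the environment of any finite-dimensional channel, both capacities are governed by the function

$$
G(\rho)=\min\{H(\rho),\ H(\mathcal M(\rho))+Q_0,\ I_c(\rho)+R_0+2Q_0\}.
$$

The entanglement-assisted capacity is $\max(H+G)$, the quantum capacity is the regularized maximum of $G$, and performance decays exponentially above either value.

Each term has an operational meaning. The first is the entanglement that Alice puts in. The third says that a relay bit is worth at most one unit of rate, and a relay qubit at most two. The second says that classical messages cannot increase the entanglement between Bob and the other parties. It is inactive at the maximally mixed input of a Pauli channel, which is why it does not appear in [1]. For amplitude damping, it keeps the capacity below the noiseless value at every classical link rate.

Two questions remain open here. First, when no maximizer is deterministic, Theorem 3 gives only bounds, and we do not claim that they are tight. Second, for a relay with a partial observation, we have proved the quantum strong converse only where it is inherited from the environment relay, as in Corollary 4(b).
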